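\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper,margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathcal{R}_{\alpha}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Xg}{X^{\rm g}}
\newcommand{\Xo}{X^{\rm opt}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf How much can total variation be enhanced?\\ Sharp thresholds for image reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The enhanced total variation (TV) model of An, Wu and Yuan subtracts $\frac{\alpha}{2}\|\nabla X\|_2^2$ from the anisotropic TV semi-norm. Its guarantees require a bound on $\alpha$ that involves the unknown minimizer. We determine how large $\alpha$ can be when the intensities are constrained to $[0,1]$; without a constraint, the undersampled model has no minimizer. Let $N\ge8$ be a power of two and $8\le s\le N^2$. Up to absolute constants, the least number of noise-free linear measurements from which global minimization recovers every $N\times N$ image with an $s$-sparse gradient is
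\[
s\log(2N^2/s)+\min\{(\alpha-2)_+,1\}\,N^2 .
\]
The optimal operator exploits integer entries. Gaussian measurements do much worse: for $\alpha=2$ and $s\ge N$, at least of order $N^2/\log N$ are needed. Local minimizers have a different threshold. For $\alpha<1$, a suitable operator with $O(\frac{s}{1-\alpha}\log(2N^2/s))$ rows leaves the true image as the only stationary point. For $1<\alpha\le3$, \emph{every} operator with at most $c(\alpha-1)^2N^2/\log N$ rows admits exponentially many local minimizers far from the true image, even when that image is a flat mid-gray.
\end{abstract}

\textbf{Keywords:} total variation, image reconstruction, difference-of-convex regularization, lower bounds, spurious local minimizers, expanders

\medskip
\textbf{AMS subject classifications.} 94A08, 94A20, 68U10, 90C26

\section{Introduction}
Total variation (TV) regularization \cite{ROF} makes it possible to reconstruct an image with a sparse gradient from few linear measurements \cite{CRT,NW}, but it tends to lower the contrast across edges. To counteract this effect, An, Wu and Yuan \cite{AWY} applied their springback penalty \cite{spring} to the gradient and obtained the \emph{enhanced TV} regularization
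\[
\R(X):=\|\nabla X\|_1-\frac{\alpha}{2}\|\nabla X\|_2^2,
\]
whose second term acts as a backward diffusion. Given $m$ measurements $y=\M\bar X+e$ of an $N\times N$ image with $\|e\|_2\le\tau$, they minimize $\R(X)$ subject to $\|\M X-y\|_2\le\tau$. Their error bounds assume the restricted isometry property (RIP) and an \emph{a posteriori} condition such as $\alpha\lesssim\sqrt s/\|\nabla\Xo\|_2$, where $s$ is the gradient sparsity and $\Xo$ is the minimizer. Their experiments try values of $\alpha$ up to $2.7$. In this paper, we ask which values of $\alpha$ can be guaranteed in advance, and at what cost in measurements.

The model needs one adjustment. If $\alpha>0$ and $m\le N^2-2$, then $\ker\M$ contains a non-constant image $V$, and $\R(\bar X+tV)\to-\infty$ as $t\to\infty$. Hence no minimizer exists. Intensities are taken in $[0,1]$ in \cite[Section 2.2]{AWY}, so we impose this range and study
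\begin{equation}\label{model}
\min_{X\in\X}~\R(X)\quad\text{s.t.}\quad\|\M X-y\|_2\le\tau,\qquad\X:=[0,1]^{N\times N}.
\end{equation}
For the range $[0,h]$, replace $\alpha$ by $\alpha h$ in all the thresholds below.

\subsection{An image processing view of the thresholds}
A jump of height $t\in[0,1]$ costs $t-\alpha t^2/2$. For $\alpha>1$, this cost decreases near $t=1$, so black-and-white patterns resist fading. For $\alpha>2$, it is negative at $t=1$, so such patterns are rewarded. The question is how many measurements it takes to exclude them. For example, all $2^{N^2}$ binary images have zero cost at $\alpha=2$.

The following identity is the key to our positive results. Let $\{t\}$ be the fractional part of $t$, and let $\psi(t):=\{t\}(1-\{t\})$. Since $\psi(t)=|t|-t^2$ on $[-1,1]$,
\begin{equation}\label{split}
\R(X)=\Big(1-\frac\alpha2\Big)\|\nabla X\|_1+\frac\alpha2\sum_e\psi\big((\nabla X)_e\big),\qquad X\in\X .
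\end{equation}
Thus, for $\alpha\le2$, the enhanced TV is a convex combination of the TV and of a variation that sees intensities only modulo one. An integer matrix respects arithmetic modulo one, whereas a Gaussian matrix does not.

\subsection{Contributions}
Our first result (Theorem \ref{thm:main}) determines, up to absolute constants and for every $\alpha\ge0$, the least number of noise-free measurements for which \eqref{model} recovers all images with an $s$-sparse gradient. Enhancement is free up to and including $\alpha=2$, where $O(s\log(2N^2/s))$ measurements still suffice. Beyond $2$, it costs of order $\min\{\alpha-2,1\}N^2$ further measurements, whatever the operator. For $\alpha<2$, the construction is also stable, with no a posteriori condition (Theorem \ref{thm:upper}).

Our second result (Theorem \ref{thm:local}) concerns the points at which a local method can stop. For fixed $\alpha<1$, the same order of measurements can remove all spurious stationary points. For fixed $\alpha\in(1,3]$, no operator with $o(N^2/\log N)$ rows can remove the spurious local minimizers. Hence, for $1<\alpha\le2$, the global minimizer can be correct in the compressive regime, but it cannot be the only local minimizer for all images.

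Finally, for $\alpha\le2$ and $s\ge N$, Gaussian operators need $\min\{s/(2-\alpha),N^2\}$ rows up to logarithmic factors (Theorem \ref{thm:gauss} and Section \ref{sec:disc}). So an analysis based only on the RIP cannot reach our bound near $\alpha=2$.

\subsection{Related works}
For the TV model ($\alpha=0$), stable reconstruction from $O(s\log(N^2/s))$ measurements is due to Needell and Ward \cite{NW}. Fourier sampling is treated in \cite{KW,ADX}, and box-constrained convex models in \cite{KP}. For $\alpha>0$, the closest results are those of \cite{AWY,spring}, which give sufficient conditions only. Gribonval and Nielsen \cite{GN} showed that the $\ell_1$ null space property implies recovery with any non-decreasing concave penalty. This covers global minimizers for $\alpha\le1$, but the cost of a jump is not monotone for $\alpha>1$. Stationary points for monotone non-convex penalties are analyzed in \cite{LW}. We know of no earlier lower bound for the enhanced TV model that holds for all operators.

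Several ideas in the proofs are borrowed. Lemma \ref{lem:nsp} is the expander argument of \cite{BGIKS}, with the absolute value replaced by a subadditive function. Lemma \ref{lem:sign} uses the decay of the Haar coefficients of functions of bounded variation, as in \cite{NW}. Rounding to a vertex \cite{BF} and pigeonhole partial coloring \cite{Spencer} come from discrepancy theory. Lemma \ref{lem:balance} is a version of the second moment method for random number partitioning \cite{KKLO,TMR}.

\subsection{Outline}
Section \ref{sec:pre} fixes the notation and lists the results that we cite. The theorems are stated and discussed in Section \ref{sec:main} and proved in Section \ref{sec:proofs}. Section \ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
Throughout, $N=2^J\ge8$, $n=N^2$, $\alpha\ge0$, and $s$ is an integer with $8\le s\le N^2$. Images are real, and $\M:\mathbb R^{N\times N}\to\mathbb R^m$ is linear with $m\ge1$; a complex measurement counts as two real ones. Norms are entry-wise and $\log$ has base $2$. The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve positive absolute constants only.

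A \emph{link} $e$ is a pair of horizontally or vertically adjacent pixels. The gradient $\nabla X\in\mathbb R^p$ lists the differences along the $p=2N(N-1)$ links. Each pixel lies on at most four links, so
\[
\|\nabla V\|_1\le4\|V\|_1\quad\text{and}\quad\|\nabla V\|_2^2\le8\|V\|_2^2 .
\]
We write $z_S$ for the restriction of $z$ to an index set $S$, $z_s$ for a best $s$-term approximation, and $\one_U$ for the indicator of a set $U$ of pixels. For a scalar function $g$, let $g[z]:=\sum_eg(z_e)$. The flat image with all intensities $1/2$ is denoted by $\Xg$.

The function $\psi$ is even and subadditive. Indeed, it equals $f(\mathrm{dist}(t,\mathbb Z))$, where $f(u)=u(1-u)$ is concave and increasing on $[0,1/2]$ and $f(0)=0$. Also, $0\le\psi(t)\le\min\{|t|,1/4\}$.

\subsection{Exact reconstruction and stationary points}
Let $\Sigma_s:=\{X\in\X:\|\nabla X\|_0\le s\}$. For $\tau=0$, the feasible set of \eqref{model} is the polytope
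\[
\Pol(\bar X):=\{X\in\X:\M X=\M\bar X\}.
\]
We call $\M$ \emph{$(s,\alpha)$-exact} if every $\bar X\in\Sigma_s$ is the unique minimizer of $\R$ on $\Pol(\bar X)$. Let $m^*(N,s,\alpha)$ be the least number of rows of such an operator.

The one-sided directional derivative of $\R$ is
\begin{equation}\label{deriv}
\R'(X;W)=\sum_{(\nabla X)_e=0}|(\nabla W)_e|+\sum_{(\nabla X)_e\ne0}\big(1-\alpha|(\nabla X)_e|\big)\,\mathrm{sgn}((\nabla X)_e)\,(\nabla W)_e .
\end{equation}
By convexity of the TV semi-norm,
\begin{equation}\label{weak}
\R(X+W)\ge\R(X)+\R'(X;W)-\frac\alpha2\|\nabla W\|_2^2 .
\end{equation}
A point $X\in\Pol(\bar X)$ is \emph{stationary} if $\R'(X;Y-X)\ge0$ for all $Y\in\Pol(\bar X)$. Equivalently, $X$ solves the convex subproblem that the difference-of-convex algorithm of \cite{AWY}, applied to \eqref{model}, forms at $X$. Every local minimizer is stationary.

\subsection{Tools from compressed sensing}
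A matrix $A\in\{0,1\}^{m_1\times p}$ with $d$ ones per column is a \emph{$k$-expander} if every set $T$ of at most $2k$ columns has ones in at least $\frac{15}{16}d|T|$ distinct rows.

\begin{lemma}[{\cite[Section 13.2]{FR}}]\label{lem:exp}
For every $k\ge1$, there is a $k$-expander with $d\lesssim\log(2+N^2/k)$ and $m_1\lesssim kd$. (If $2k>p$, take the identity matrix.)
\end{lemma}

\begin{lemma}[Kashin, Garnaev and Gluskin; see {\cite[Theorem 1.1]{FPRU}}]\label{lem:kgg}
For $1\le m_2<n'$, there is $K\in\mathbb R^{m_2\times n'}$ such that $\|w\|_2\lesssim\sqrt{\log(2n'/m_2)/m_2}\,\|w\|_1$ for all $w\in\ker K$.
\end{lemma}

\begin{lemma}[{\cite[Lemma 2.4]{FPRU}}]\label{lem:fpru}
Let $K\in\mathbb R^{m\times n'}$ with $m<n'$, and let $1\le t<n'/2$. If every $2t$-sparse $x$ minimizes $\|x'\|_1$ subject to $Kx'=Kx$, then $m\ge t\ln(n'/(4t))/\ln9$.
\end{lemma}

\begin{lemma}[{\cite[Theorem 8]{NW}}]\label{lem:sob}
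Let $k\le N^2/4$. Suppose that $\frac12\|V\|_2^2\le\|\mathcal CV\|_2^2\le\frac32\|V\|_2^2$ whenever $V$ has at most $2k+1$ nonzero Haar coefficients. Then, for all $V$,
\[
\|V\|_2\lesssim k^{-1/2}\log(N^2/k)\|\nabla V\|_1+\|\mathcal CV\|_2 .
\]
\end{lemma}

Lemma \ref{lem:sob} is used only in Remark \ref{rem:image} and Section \ref{sec:disc}.

\section{Main results}\label{sec:main}
\subsection{Reconstruction by global minimizers}
\begin{theorem}\label{thm:main}
For every power of two $N\ge8$, every $8\le s\le N^2$ and every $\alpha\ge0$,
\[
m^*(N,s,\alpha)\asymp s\log(2N^2/s)+\min\{(\alpha-2)_+,1\}\,N^2 .
\]
\end{theorem}

The dependence on $\alpha$ comes from the next two theorems.

\begin{theorem}\label{thm:upper}
Let $1\le\ell\le N$ be a power of two. There is an operator $\M$, independent of $\alpha$, with $m\le Cs\log(2N^2/s)+N^2/\ell^2$ rows and the following properties.

{\rm(i)} If $\alpha\le2+1/(64\ell^2)$, then for all $\bar X\in\Sigma_s$ and $X\in\Pol(\bar X)$,
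\[
\R(X)-\R(\bar X)\ge\frac{\|X-\bar X\|_1}{32\ell^2}.
\]

{\rm(ii)} If $\alpha<2$, $\bar X\in\X$ and $\|\M\bar X-y\|_2\le\tau$, then every solution of \eqref{model} satisfies
\begin{equation}\label{stable}
\|\nabla\Xo-\nabla\bar X\|_1\lesssim\frac{\|\nabla\bar X-(\nabla\bar X)_s\|_1+\sqrt s\,\tau}{2-\alpha}.
\end{equation}
\end{theorem}

\begin{remark}\label{rem:image}
The proof of \eqref{stable} is unaffected by further rows. For $s\le N^2/4$, append $O(s\log(N^2/s))$ rows satisfying the hypothesis of Lemma \ref{lem:sob} with $k=s$. Then, for $\alpha<2$,
\[
\|\Xo-\bar X\|_2\lesssim\frac{\log(N^2/s)}{2-\alpha}\left(\frac{\|\nabla\bar X-(\nabla\bar X)_s\|_1}{\sqrt s}+\tau\right).
\]
This is an unconditional counterpart of \cite[Theorem 3.1]{AWY}.
\end{remark}

\begin{theorem}\label{thm:above}
Let $\alpha>2$, and let $\M$ be any operator with $m\le\frac{\alpha-2}{4\alpha+6}N^2$. Then every minimizer of $\R$ on $\Pol(\Xg)$ satisfies $\|\nabla\Xo\|_2\ge N/2$ and $\|\Xo-\Xg\|_2\ge N/6$.
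\end{theorem}

\subsection{Reconstruction by local minimizers}
\begin{theorem}\label{thm:local}
{\rm(i)} Let $\alpha<1$. There is an operator with $m\lesssim\frac{s}{1-\alpha}\log(2N^2/s)$ such that every $\bar X\in\Sigma_s$ is the only stationary point of $\R$ on $\Pol(\bar X)$.

{\rm(ii)} Let $1<\alpha\le3$, and let $\M$ be any operator with
\[
m\le c\,(\alpha-1)^2N^2/\log N .
\]
Then $\R$ has at least $2^{c(\alpha-1)^2N^2}$ local minimizers $X$ on $\Pol(\Xg)$ with $\|X-\Xg\|_2\ge N/60$.
\end{theorem}

\begin{remark}
For the image $\Xg$, the threshold is exactly $\alpha=1$. Suppose $\alpha\le1$ and $\M\Xg\ne0$. Then every other point of $\Pol(\Xg)$ is non-constant, and $\R$ decreases strictly along the segment from it to $\Xg$. So there is no other local minimizer.
\end{remark}

\subsection{Reconstruction from Gaussian measurements}
\begin{theorem}\label{thm:gauss}
Let $\alpha\le2$ and $s_\alpha:=\min\{s/(2-\alpha),\,s^2,\,N^2\}$, where $s/0=\infty$. Let $\M$ have independent standard Gaussian entries and $m\le c\,s_\alpha/\log N$ rows. Then, with probability at least $1-C/\log N$, $\M$ is not $(s,\alpha)$-exact.
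\end{theorem}

For example, let $s=N$ and $2-1/N\le\alpha\le2$. The optimal operator has $O(N\log N)$ rows, while a Gaussian one needs $\gtrsim N^2/\log N$.

\subsection{Further discussion}\label{sec:disc}
\noindent\textbf{The a posteriori conditions.} The conditions in \cite[Theorems 3.1--3.3]{AWY} all imply $\alpha\|\nabla\Xo\|_2\lesssim\sqrt{s\log N}$. In the setting of Theorem \ref{thm:above}, they fail for the flat image unless $s\log N\gtrsim N^2$. No choice of sampling pattern, Fourier or otherwise, avoids this.

\medskip\noindent\textbf{The limit of the RIP.} A normalized Gaussian operator has, with high probability, the RIP in the Haar basis of order $c\delta^2m/\log N$ at a fixed level $\delta$ \cite[Chapter 9]{FR}. Take $\alpha=2$, $s\ge N$ and $N$ large. By Theorem \ref{thm:gauss}, even the RIP of order $c\delta^2N^2/\log^2N$ does not imply $(s,2)$-exactness.

\medskip\noindent\textbf{Sharpness of Theorem \ref{thm:gauss}.} Let $\alpha<2$, $k=\lceil6s/(2-\alpha)\rceil$ and $m\gtrsim k\log^3N$. With high probability, a Gaussian operator is then either injective or, after normalization, satisfies Lemma \ref{lem:sob} with $\lceil Ck\log^2N\rceil$ in place of $k$. For $V\in\ker\M$ and $|S|\le k$, this gives $\|(\nabla V)_S\|_1\le\sqrt{8k}\|V\|_2\le\frac14\|\nabla V\|_1$. By Proposition \ref{prop:nsp} below, $\M$ is $(s,\alpha)$-exact. Hence, for $s\ge N$, Theorem \ref{thm:gauss} is sharp up to logarithmic factors.

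\section{Proofs}\label{sec:proofs}
\subsection{Proof of Theorem \ref{thm:upper}}
We first control the gradient modulo one.

\begin{lemma}\label{lem:nsp}
Let $A$ be a $k$-expander, and let $g:\mathbb R\to[0,\infty)$ be even and subadditive with $g(0)=0$. For all $x,z\in\mathbb R^p$ and $|S|\le k$,
\begin{align}
g[z_S]&\le\tfrac14g[z]+\tfrac1dg[Az],\label{nsp}\\
g[x+z]-g[x]&\ge\tfrac12g[z]-\tfrac2dg[Az]-2g[x_{S^c}].\label{gain}
\end{align}
\end{lemma}

\noindent\emph{Proof.} Order the columns so that $g_i:=g(z_i)$ is non-increasing. For \eqref{nsp}, we may assume that $S$ consists of the first $\min\{k,p\}$ columns. In each row that has a one in $S$, call all the ones except the first \emph{late}. Let $\lambda_i$ be the number of late ones in column $i$.

If the first one of such a row $r$ is in column $i$, then $g_i$ is at most $g((Az)_r)$ plus the sum of $g_j$ over the late ones of that row. Summing over these rows gives $\sum_{i\in S}(d-\lambda_i)g_i\le g[Az]+\sum_i\lambda_ig_i$. That is,
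\[
d\,g[z_S]\le g[Az]+\sum_i\lambda_i'g_i,
\]
where $\lambda_i'=2\lambda_i$ on $S$ and $\lambda_i'=\lambda_i$ elsewhere.

For $t\le|S|$, the first $t$ columns meet exactly $dt-\sum_{i\le t}\lambda_i$ rows, so $\sum_{i\le t}\lambda_i'\le dt/8$. If $T\subset S^c$ and $|T|\le k$, then $S\cup T$ meets at most $d|S\cup T|-\sum_{i\in T}\lambda_i$ rows, so $\sum_{i\in T}\lambda_i\le dk/8$. For $t>k$, it follows that $\sum_{i\le t}\lambda_i'\le\lceil t/k\rceil dk/8\le dt/4$. Summation by parts now gives $\sum_i\lambda_i'g_i\le\frac d4g[z]$, which proves \eqref{nsp}.

Finally, subadditivity gives $g[x+z]\ge g[x]-2g[x_{S^c}]+g[z]-2g[z_S]$, and \eqref{gain} follows.\hfill$\square$

\medskip
Arithmetic modulo one cannot detect a pixel that changes from black to white. The box constraint fixes the sign of such a change, and the next lemma exploits this.

\begin{lemma}\label{lem:sign}
There is an operator $\mathcal B$ with $O(s\log(2N^2/s))$ rows such that
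\[
|\langle\sigma,V\rangle|\le\tfrac12\|V\|_1
\]
for all $V\in\ker\mathcal B$ and all $\sigma\in\{-1,1\}^{N\times N}$ with $\|\nabla\sigma\|_0\le s$.
\end{lemma}

\noindent\emph{Proof.} Let $\mathcal D_j$ be the partition into dyadic squares of side $2^j$, and let $\bar\sigma_Q$ be the mean of $\sigma$ on $Q$. For $Q\in\mathcal D_j$ with $j<J$ and parent $Q'$, set $u_Q:=\bar\sigma_Q-\bar\sigma_{Q'}$.

In a square of side $r$, join each ordered pair of pixels by a path that runs first horizontally and then vertically. Each link is used at most $r^3/2$ times. Hence
\[
\sum_{i\in Q'}|\sigma_i-\bar\sigma_{Q'}|\le2^j\sum_{e\subset Q'}|(\nabla\sigma)_e|.
\]
Since $\|\nabla\sigma\|_1\le2s$, we obtain $4^j\sum_{Q\in\mathcal D_j}|u_Q|\le2^{j+1}s$. As $|u_Q|\le2$, this gives $\sum_{Q\in\mathcal D_j}u_Q^2\le4s2^{-j}$.

Let $V(Q):=\sum_{i\in Q}V_i$, and let $\mathcal SV$ be the vector with entries $2^{-j/4}V(Q)$ for $0\le j<J$ and $Q\in\mathcal D_j$. It has $n'\le2N^2$ entries, and $\|\mathcal SV\|_1\le7\|V\|_1$. If $V$ has mean zero, then telescoping and the Cauchy--Schwarz inequality give
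\[
|\langle\sigma,V\rangle|=\Big|\sum_{j<J}\sum_{Q\in\mathcal D_j}u_QV(Q)\Big|\le\Big(4s\sum_{j\ge0}2^{-j/2}\Big)^{1/2}\|\mathcal SV\|_2\le4\sqrt s\,\|\mathcal SV\|_2 .
\]
By Lemma \ref{lem:kgg}, there is a matrix $K$ with $m_2=\lceil Cs\log(2N^2/s)\rceil$ rows such that $\|w\|_2\le\|w\|_1/(56\sqrt s)$ on $\ker K$. (If $m_2\ge n'$, take the identity.) Set $\mathcal BV:=(\sum_iV_i,\,K\mathcal SV)$.\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{thm:upper}.} Let $A$ be an $s$-expander from Lemma \ref{lem:exp}. Let $\Lambda_\ell$ contain one pixel from each dyadic square of side $\ell$. Define
\[
\M X:=\big(d^{-1/2}A\nabla X,\ \mathcal BX,\ (X_i)_{i\in\Lambda_\ell}\big).
\]
This operator has the stated number of rows. For $\alpha\le2$, the function $g_\alpha(t):=(1-\frac\alpha2)|t|+\frac\alpha2\psi(t)$ is even and subadditive, and $\psi\le g_\alpha\le|\cdot|$. By \eqref{split}, $\R(X)=g_\alpha[\nabla X]$ on $\X$.

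\medskip\noindent\textbf{Exact reconstruction.} Let $V=X-\bar X\in\ker\M$ and $z=\nabla V$. Each pixel $i$ is joined to $\Lambda_\ell$, where $V$ vanishes, by a simple path inside its own square. So $\psi(V_i)$ is at most the sum of $\psi(z_e)$ over the links of that square. Therefore
\[
\sum_i\psi(V_i)\le\ell^2\psi[z].
\]
Set $\sigma_i=1$ if $\bar X_i\le1/2$, and $\sigma_i=-1$ otherwise. Then $\|\nabla\sigma\|_0\le s$, and $X\in\X$ implies $\sigma_iV_i\ge-1/2$. If $\sigma_iV_i<0$, we thus have $\psi(V_i)\ge|V_i|/2$. In all cases, $|V_i|\le\sigma_iV_i+4\psi(V_i)$. Summing and using Lemma \ref{lem:sign}, we obtain
\begin{equation}\label{key}
\|V\|_1\le8\ell^2\psi[z]\quad\text{and hence}\quad\|z\|_1\le32\ell^2\psi[z].
\end{equation}
Apply \eqref{gain} with $x=\nabla\bar X$, with $S$ the support of $x$, and with $Az=0$. For $\alpha\le2$, the choice $g=g_\alpha$ gives $\R(X)-\R(\bar X)\ge\frac12\psi[z]$. For $2<\alpha\le2+1/(64\ell^2)$, the choice $g=\psi$, together with \eqref{split} and \eqref{key}, gives
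\[
\R(X)-\R(\bar X)\ge\frac\alpha4\psi[z]-\frac{\alpha-2}{2}\|z\|_1\ge\Big(\frac12-16(\alpha-2)\ell^2\Big)\psi[z]\ge\frac14\psi[z].
\]
Part (i) now follows from \eqref{key}.

\medskip\noindent\textbf{Stable reconstruction.} Let $x=\nabla\bar X$ and $z=\nabla\Xo-x$. Let $S$ index the $s$ largest entries of $|x|$. Both images are feasible, so $\|Az\|_2\le2\sqrt d\,\tau$ and $\|Az\|_1\le2\sqrt{m_1d}\,\tau\lesssim d\sqrt s\,\tau$. Since $\R(\Xo)\le\R(\bar X)$, inequality \eqref{gain} with $g=g_\alpha$ yields
\[
\Big(1-\frac\alpha2\Big)\|z\|_1\le g_\alpha[z]\le\frac4d\|Az\|_1+4\|x_{S^c}\|_1 .
\]
This proves (ii).\hfill$\square$

\subsection{Proofs of Theorems \ref{thm:above} and \ref{thm:main}}
\noindent\emph{Proof of Theorem \ref{thm:above}.} Tile the image by $n/2$ dominoes. For $x\in[-1,1]^{n/2}$, let $V(x)$ take the values $x_D/2$ and $-x_D/2$ on the two pixels of each domino $D$. The polytope $\{x\in[-1,1]^{n/2}:\M V(x)=0\}$ contains $0$. Any of its vertices has at most $m$ coordinates in $(-1,1)$. Take a vertex $x$ and set $X=\Xg+V(x)\in\Pol(\Xg)$.

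The image $X$ is binary outside at most $m$ dominoes, each of which meets at most seven links. So $\psi[\nabla X]\le7m/4$. Each remaining domino contains a jump of height one, so $\|\nabla X\|_2^2\ge n/2-m$. Hence
\[
\R(X)=\psi[\nabla X]-\frac{\alpha-2}{2}\|\nabla X\|_2^2\le\frac{(2\alpha+3)m-(\alpha-2)n}{4}\le-\frac{(\alpha-2)n}{8}.
\]
On the other hand, $\R(\Xo)\ge-\frac{\alpha-2}{2}\|\nabla\Xo\|_2^2$. Therefore $\|\nabla\Xo\|_2^2\ge n/4$ and $\|\Xo-\Xg\|_2^2\ge n/32$.\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{thm:main}.} \textbf{Upper bound.} For $\alpha\le2$, use Theorem \ref{thm:upper}(i) with $\ell=N$. For $2<\alpha\le2+1/64$, use the largest power of two $\ell\le N$ with $64\ell^2(\alpha-2)\le1$. Then $N^2/\ell^2\le\max\{1,256(\alpha-2)N^2\}$. For larger $\alpha$, measure every pixel.

\medskip\noindent\textbf{Lower bound.} Let $\M$ be $(s,\alpha)$-exact. If $\alpha>2$, then Theorem \ref{thm:above} gives $m\ge\min\{\alpha-2,1\}N^2/18$. It remains to prove $m\gtrsim s\log(2N^2/s)$.

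Let $\Lambda$ be the set of interior pixels whose coordinates have an even sum. These pixels are pairwise non-adjacent, and $|\Lambda|\ge N^2/4$. We may assume $m<|\Lambda|$. For $x$ supported on $\Lambda$,
\[
\R(\Xg+\epsilon x)=4\epsilon\|x\|_1-2\alpha\epsilon^2\|x\|_2^2,\qquad\epsilon>0 .
\]
Let $t=\min\{\lfloor s/8\rfloor,N^2/64\}$. If $x$ is $2t$-sparse, then $\Xg+\epsilon x\in\Sigma_s$ for small $\epsilon$. Letting $\epsilon\to0$, exactness gives $\|x\|_1\le\|x'\|_1$ for all $x'$ supported on $\Lambda$ with $\M x'=\M x$. Now apply Lemma \ref{lem:fpru}, and note that $t\ge s/64$ and $|\Lambda|/(4t)\ge\max\{4,N^2/(2s)\}$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:local}(i)}
\begin{proposition}\label{prop:nsp}
Suppose that $\M\Xg\ne0$, and that $\|(\nabla V)_T\|_1\le\frac14\|\nabla V\|_1$ for all $V\in\ker\M$ and $|T|\le k$.

{\rm(a)} If $\alpha<1$ and $k\ge3s/(1-\alpha)$, then each $\bar X\in\Sigma_s$ is the only stationary point on $\Pol(\bar X)$.

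{\rm(b)} If $\alpha<2$ and $k\ge6s/(2-\alpha)$, then $\M$ is $(s,\alpha)$-exact.
\end{proposition}

\noindent\emph{Proof.} Let $X$ be a stationary point in case (a), and a minimizer in case (b). Set $z=\nabla(X-\bar X)$, $t_e=|(\nabla X)_e|$ and $\bar t_e=|(\nabla\bar X)_e|$. Let $S$ be the support of $\nabla\bar X$. We claim that
\begin{equation}\label{cone}
\sum_{e\notin S}t_e(1-at_e)\le\sum_{e\in S}\min\{1,|z_e|\},
\end{equation}
with $a=\alpha$ in case (a) and $a=\alpha/2$ in case (b).

In case (a), \eqref{deriv} gives $0\le\R'(X;\bar X-X)\le\sum_e(1-\alpha t_e)(\bar t_e-t_e)$, and the weights lie in $[0,1]$. In case (b), use $\R(X)\le\R(\bar X)$ and the fact that $t-\alpha t^2/2$ is $1$-Lipschitz on $[0,1]$. In both cases, \eqref{cone} follows from $|\bar t_e-t_e|\le\min\{1,|z_e|\}$.

Let $T=S\cup\{e:t_e>1/2\}$. Each $e\in T\setminus S$ contributes at least $(1-a)/2$ to the left side of \eqref{cone}, so $|T|\le3s/(1-a)\le k$. Each $e\notin T$ contributes at least $|z_e|/2$, so $\|z_{T^c}\|_1\le2\|z_T\|_1$. Thus $\|z\|_1\le3\|z_T\|_1\le\frac34\|z\|_1$, and $z=0$. Since $\M\Xg\ne0$, we conclude that $X=\bar X$. A minimizer exists and is stationary, so both claims follow.\hfill$\square$

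\medskip
For Theorem \ref{thm:local}(i), take $\M X=(A\nabla X,X_{1,1})$, where $A$ is a $\lceil3s/(1-\alpha)\rceil$-expander from Lemma \ref{lem:exp}. The hypothesis of Proposition \ref{prop:nsp} is \eqref{nsp} with $g=|\cdot|$.

\subsection{Proof of Theorem \ref{thm:local}(ii)}
We construct a small pattern that, with either sign, is stable inside a gray background. The pigeonhole principle then provides many arrangements of this pattern that $\M$ almost fails to see. Set
\[
\beta=\alpha-1\in(0,2],\quad\gamma=1-\frac\alpha2=\frac{1-\beta}{2},\quad\kappa=\frac\beta4,\quad q=\Big\lceil\frac3\beta\Big\rceil,\quad L=3q\le\frac{15}\beta .
\]

\noindent\textbf{The pattern.} A \emph{cell} is a $4L\times4L$ square, with local coordinates $1-2L\le a\le2L$ (column) and $1-L\le b\le3L$ (row). It contains two \emph{blocks}: the square $\{1,\dots,L\}^2$ and its mirror image under $a\mapsto1-a$. The pixels of the first block with $a\equiv b\equiv2\pmod3$, and their mirror images, are called \emph{dots}. On the first block, let $P=-1/2$ at the dots and $P=1/2$ elsewhere. On the second block, let $P(a,b)=-P(1-a,b)$. Outside the blocks, let $P=0$. Thus $\Xg\pm P$ shows a white square with black dots next to a black square with white dots.

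Place $T=\lfloor N/(4L)\rfloor^2$ disjoint cells in the image, with patterns $P_1,\dots,P_T$. For $\omega\in\{-1,0,1\}^T$, let $X_\omega=\Xg+\sum_{h}\omega_hP_h$, and let $G$ be its set of gray pixels. The set $G$ is connected.

\begin{lemma}\label{lem:pattern}
{\rm(a)} If $X_\omega+W\in\X$, then $\R'(X_\omega;W)\ge\kappa\min_{t\in\mathbb R}\|W-t\one_G\|_\infty$.

{\rm(b)} If $B$ is a non-constant binary image and $B+W\in\X$, then $\R'(B;W)\ge\kappa\|W\|_\infty$.
\end{lemma}

\noindent\emph{Proof.} For a black or white pixel $i$, let $u_i=|W_i|$. The box constraint forces $W_i=u_i$ if $i$ is black and $W_i=-u_i$ if $i$ is white. By \eqref{deriv}, a link $\{i,j\}$ contributes
\[
\begin{array}{ll}
|W_i-W_j|&\text{if both pixels are gray},\\
|u_i-u_j|&\text{if both are black or both are white},\\
\beta(u_i+u_j)&\text{if one is black and the other is white},\\
\gamma(\pm W_j-u_i)&\text{if $j$ is gray and $i$ is black $(+)$ or white $(-)$}.
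\end{array}
\]
Links of the last kind are called \emph{contacts}. In a non-constant binary image, every pixel is joined by a monochrome path to a black--white link. This gives $\R'(B;W)\ge\min\{1,\beta\}\|W\|_\infty$ and proves (b).

For (a), consider the cells with $\omega_h\ne0$. We discard the non-negative terms from links between two blocks, and treat the two parts of the contact terms separately.

\emph{The terms $-\gamma u_i$.} Fix a block. Let $F$ be the sum of $|u_i-u_j|$ over its links that contain no dot, and let $H$ be the sum of $u_i+u_j$ over its links that contain a dot. The pixels other than dots form a connected set, so $u_i\le F+H$ throughout the block. Let $Z$ be the sum of $u$ over both ends of every row and every column of the block. Then $Z$ bounds the sum of $u_i$ over the contacts of the block.

Call a row or column of the block a \emph{street} if it has no dots. Each street is adjacent to exactly one parallel dotted line, and so has $q$ pixels adjacent to the dots of that line. The sum of the two end values of $u$ on a street is at most the variation of $u$ along the street plus $2\min u$. This minimum is at most the average of $u$ over those $q$ pixels. Hence the end values of all the streets sum to at most $F+2H/q$.

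An end pixel $i$ of a dotted line lies between end pixels $i'$ and $i''$ of the two adjacent streets, and
\[
u_i\le\tfrac12(u_{i'}+u_{i''})+\tfrac12\big(|u_i-u_{i'}|+|u_i-u_{i''}|\big).
\]
These differences lie on the border of the block, and each occurs once. Therefore
\[
Z\le\tfrac32(F+2H/q)+\tfrac12F\le2F+\beta H .
\]
If $\gamma\ge0$, the block contributes at least $F+\beta H-\gamma Z\ge\beta F+\frac\beta2H$. If $\gamma<0$, it contributes at least $F+\beta H$. In both cases, this is at least $\frac\beta2(F+H)$.

\emph{The terms $\pm\gamma W_j$.} Mirror contacts have opposite signs. So these terms combine into differences $\pm\gamma(W_j-W_{j^*})$, where $j^*$ is the mirror image of $j$. We join $j$ to $j^*$ by a mirror-symmetric gray path inside the cell, whose first half is as follows.
\begin{itemize}
\item From $(a,L+1)$, $1\le a\le L$: go vertically to row $L+a$, then horizontally to the axis.
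\item From $(a,0)$, $1\le a\le L$: go vertically to row $1-a$, then horizontally to the axis.
\item From $(L+1,b)$, $1\le b\le L$: go horizontally to column $L+b$, vertically to row $2L+b$, then horizontally to the axis.
\end{itemize}
No two of these paths share a link. Let $F_G$ be the sum of $|W_i-W_j|$ over all gray links. Since $|\gamma|\le1/2$, the terms in question total at least $-F_G/2$.

Altogether, $\R'(X_\omega;W)\ge\frac12F_G+\frac\beta2\sum_{\rm blocks}(F+H)$. Let $t$ be the value of $W$ at any gray pixel. Then $|W_j-t|\le F_G$ on $G$, which proves (a).\hfill$\square$

\medskip
We measure infeasibility by the semi-norm
\[
\|W\|_\M:=\min\{\|E\|_\infty:\M E=\M W\}\le\|W\|_\infty .
\]

\begin{lemma}\label{lem:persist}
Let $0<\mu\le1$, $\eta=\mu^2/(1000n^2)$ and $Y\in\X$. Suppose that $\|Y-\Xg\|_\M\le\eta$, and that $\R'(Y;W)\ge\mu\|W\|_\infty-\eta$ whenever $Y+W\in\Pol(\Xg)$. Then $\R$ has a local minimizer $X$ on $\Pol(\Xg)$ with $\|X-Y\|_\infty<1/24$.
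\end{lemma}

\noindent\emph{Proof.} Choose $E$ with $\|E\|_\infty\le\eta$ and $\M(Y-E)=\M\Xg$. Then
\[
Y_1:=\Xg+\frac{Y-E-\Xg}{1+2\eta}\in\Pol(\Xg)\quad\text{and}\quad\|Y_1-Y\|_\infty\le2\eta .
\]
There are at most $2n$ links, and the cost of a link is $2$-Lipschitz for $\alpha\le3$. So $\R(Y_1)\le\R(Y)+16n\eta$. Let $r=\mu/(24n)>2\eta$. If $Y+W\in\Pol(\Xg)$ and $\|W\|_\infty=r$, then \eqref{weak} gives
\[
\R(Y+W)-\R(Y)\ge\mu r-\eta-12nr^2=\frac{\mu^2}{48n}-\eta>16n\eta .
\]
Hence the minimum of $\R$ on the compact set $\Pol(\Xg)\cap\{\|X-Y\|_\infty\le r\}$ is attained at a point with $\|X-Y\|_\infty<r$. This point is a local minimizer.\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{thm:local}(ii).} Set
\[
\eta_1=\frac{\kappa^2}{1000n^2},\qquad\mu=\frac{\kappa\eta_1}{2},\qquad\delta=\frac{\mu^2}{1000n^2}\le\frac{\eta_1}{2}.
\]
Since $m\ge1$, the hypothesis forces $\beta N\ge c^{-1/2}$. For small $c$, it follows that $T\ge16$, that $T\ge(N/(8L))^2\ge(\beta N/120)^2$, and that $\log(3/\delta)\lesssim\log N$. Decreasing $c$ if necessary, we have $(3/\delta)^m\le2^{T/2}$.

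\medskip\noindent\textbf{Almost feasible patterns.} The semi-norm $\|\cdot\|_\M$ is a norm on the quotient by $\ker\M$, which has dimension at most $m$. By the volumetric covering bound, its ball of radius $1/2$ is covered by $(3/\delta)^m$ sets of diameter at most $\delta$. This ball contains the class of $\sum_h\zeta_hP_h$ for each $\zeta\in\{0,1\}^T$. So one of the covering sets corresponds to at least $2^{T/2}$ vectors $\zeta$. Fix one of them, $\zeta^0$. At most $2^{0.3T}$ vectors lie within Hamming distance $T/20$ of $\zeta^0$. Taking differences $\omega=\zeta-\zeta^0$, we obtain at least $2^{T/4}$ vectors with
\[
\|\omega\|_0>T/20\quad\text{and}\quad\|X_\omega-\Xg\|_\M\le\delta .
\]

\noindent\textbf{From patterns to local minimizers.} Fix such an $\omega$. There are two cases, according to whether $\M$ detects a shift of the gray level.

Suppose $\|\one_G\|_\M\le\eta_1$. Let $Y_\omega=X_\omega-\frac12\one_G$. This is a non-constant binary image with $\|Y_\omega-\Xg\|_\M\le\eta_1$. By Lemma \ref{lem:pattern}(b), it satisfies Lemma \ref{lem:persist} with the parameters $(\kappa,\eta_1)$.

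Suppose instead that $\|\one_G\|_\M>\eta_1$, and let $Y_\omega=X_\omega$. If $X_\omega+W\in\Pol(\Xg)$, then $\|W\|_\M\le\delta$. Write $D=\R'(X_\omega;W)$. Lemma \ref{lem:pattern}(a) provides $t$ with $\|W-t\one_G\|_\infty\le D/\kappa$. Then $|t|\eta_1\le\delta+D/\kappa$, so $\|W\|_\infty\le(2D/\kappa+\delta)/\eta_1$. Thus $D\ge\mu\|W\|_\infty-\delta$, and Lemma \ref{lem:persist} applies with the parameters $(\mu,\delta)$.

In both cases, there is a local minimizer $X$ with $\|X-Y_\omega\|_\infty<1/24$. If $\omega_h\ne\omega_h'$, then one of $Y_\omega,Y_{\omega'}$ has a white pixel in cell $h$ at which the other is at most $1/2$. So these local minimizers are distinct. Finally, $|X_i-1/2|>0.45$ on more than $2L^2T/20$ pixels. Hence $\|X-\Xg\|_2^2\ge L^2T/50\ge N^2/3200$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:gauss}}
\begin{lemma}\label{lem:balance}
Let $K\in\mathbb R^{m\times r}$ have independent standard Gaussian entries. Let $0<\delta\le1$, and suppose $m\ln(3\sqrt r/\delta)\le r/16$. With probability at least $1-Cm/r$, some $\xi\in\{-1,1\}^r$ satisfies $\|K\xi\|_\infty\le\delta$.
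\end{lemma}

\noindent\emph{Proof.} Let $Z$ be the number of such $\xi$. For a fixed $\xi$, one row satisfies the bound with probability
\[
\pi_0\ge\frac{2\delta e^{-1/(2r)}}{\sqrt{2\pi r}}\ge\frac{\delta}{3\sqrt r}.
\]
So $\mathbb EZ=2^r\pi_0^m$ and $\pi_0^{-m}\le e^{r/16}$. Consider two sign vectors with $\rho=\langle\xi,\xi'\rangle/r$. If $|\rho|\le1/2$, we bound the joint Gaussian density by its maximum. Both vectors then succeed with probability at most
\[
\Big(\frac{4\delta^2}{2\pi r\sqrt{1-\rho^2}}\Big)^m\le\pi_0^{2m}e^{m/r}e^{m\rho^2}.
\]
If $|\rho|>1/2$, we use the bound $\pi_0^m$. For a uniformly random pair, $\mathbb Ee^{\lambda\rho}\le e^{\lambda^2/(2r)}$ for all real $\lambda$. This gives $\mathbb P(|\rho|>1/2)\le2e^{-r/8}$ and, on averaging over a Gaussian $\lambda$, $\mathbb Ee^{m\rho^2}\le(1-2m/r)^{-1/2}$. Therefore
\[
\frac{\mathbb EZ^2}{(\mathbb EZ)^2}\le\frac{e^{m/r}}{\sqrt{1-2m/r}}+2e^{-r/16}\le1+\frac{Cm}{r}.
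\]
The claim follows from $\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2$.\hfill$\square$

\medskip
\noindent\emph{Proof of Theorem \ref{thm:gauss}.} Let $k=\min\{\lfloor s/4\rfloor,N^2/32\}\ge\max\{2,s/32\}$ and $a=\lfloor\sqrt{s_\alpha}/512\rfloor$. Let $Q$ be an $a\times a$ square in the upper left quadrant. Let $S$ consist of $k$ pairwise non-adjacent pixels in the interior of the upper right quadrant. The number $r=a^2+k$ of these pixels satisfies $2^{-20}s_\alpha\le r\le N^2$.

For small $c$, Lemma \ref{lem:balance} applies with $\delta=1/N$ to the corresponding columns of $\M$. With probability at least $1-C/\log N$, it gives an image $\xi$ with values $\pm1$ on $Q\cup S$ and $0$ elsewhere such that $\|\M\xi\|_\infty\le1/N$. Set
\[
\bar X=\Xg-\tfrac12\xi_S\in\Sigma_s\quad\text{and}\quad X'=\Xg+\tfrac12\xi_Q .
\]
Then $\R(\bar X)=4k(\frac12-\frac\alpha8)\ge k$. The square $Q$ has at most $2a^2$ internal links and $4a$ boundary links, so
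\[
\R(X')\le(2-\alpha)a^2+2a\le s/128\le k/4 .
\]
Moreover, $\|\M(X'-\bar X)\|_2\le\sqrt m/(2N)$.

We remove this residual using the lower half of the image. We may assume $\sqrt m\le N/8$. The corresponding $m\times(N^2/2)$ Gaussian submatrix has smallest singular value at least $N/2$ with probability at least $1-e^{-N^2/512}$ \cite[Theorem II.13]{DS}. Hence there is $E$, supported on the lower half, with $\M E=\M(X'-\bar X)$ and $\|E\|_1\le N\|E\|_2\le\sqrt m/N\le1/8$. Then $X'-E\in\Pol(\bar X)$. The cost of a link is $1$-Lipschitz for $\alpha\le2$, so
\[
\R(X'-E)\le k/4+4\|E\|_1\le k/4+1/2<k\le\R(\bar X).
\]
Thus $\bar X$ is not a minimizer.\hfill$\square$

\section{Conclusions}\label{sec:conc}
With intensities constrained to $[0,1]$, the enhanced TV model has two thresholds. Global minimizers can recover all gradient-sparse images from the optimal order of measurements up to $\alpha=2$, and we have determined the order of the extra cost beyond that value. Spurious local minimizers can be excluded for $\alpha<1$. For any fixed $\alpha>1$, excluding them takes at least of order $N^2/\log N$ measurements.

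Some questions remain open. We have not determined how many measurements exclude spurious local minimizers for all of $\Sigma_s$ at exactly $\alpha=1$. We do not know whether the logarithm or the exponent of $\alpha-1$ in Theorem \ref{thm:local}(ii) can be improved. Our optimal operator is specially designed, and we make no claim that Fourier sampling attains the same upper bounds. The lower bounds in Theorems \ref{thm:main}, \ref{thm:above} and \ref{thm:local}(ii) do apply to it.

\begin{thebibliography}{99}
\bibitem{ADX} B.~Adcock, N.~Dexter, and Q.~Xu, \emph{Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging}, SIAM J. Imaging Sci., 14 (2021), pp.~1149--1183.
\bibitem{AWY} C.~An, H.-N.~Wu, and X.~Yuan, \emph{Enhanced total variation minimization for stable image reconstruction}, arXiv:2201.02979, 2022.
\bibitem{spring} C.~An, H.-N.~Wu, and X.~Yuan, \emph{The springback penalty for robust signal recovery}, Appl. Comput. Harmon. Anal., 61 (2022), pp.~319--346.
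\bibitem{BF} J.~Beck and T.~Fiala, \emph{``Integer-making'' theorems}, Discrete Appl. Math., 3 (1981), pp.~1--8.
\bibitem{BGIKS} R.~Berinde, A.~C.~Gilbert, P.~Indyk, H.~Karloff, and M.~J.~Strauss, \emph{Combining geometry and combinatorics: a unified approach to sparse signal recovery}, in Proc. 46th Allerton Conference, 2008, pp.~798--805.
\bibitem{CRT} E.~J.~Cand\`es, J.~Romberg, and T.~Tao, \emph{Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information}, IEEE Trans. Inform. Theory, 52 (2006), pp.~489--509.
\bibitem{DS} K.~R.~Davidson and S.~J.~Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001, pp.~317--366.
\bibitem{FPRU} S.~Foucart, A.~Pajor, H.~Rauhut, and T.~Ullrich, \emph{The Gelfand widths of $\ell_p$-balls for $0<p\le1$}, J. Complexity, 26 (2010), pp.~629--640; arXiv:1002.0672.
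\bibitem{FR} S.~Foucart and H.~Rauhut, \emph{A Mathematical Introduction to Compressive Sensing}, Birkh\"auser, 2013.
\bibitem{GN} R.~Gribonval and M.~Nielsen, \emph{Highly sparse representations from dictionaries are unique and independent of the sparseness measure}, Appl. Comput. Harmon. Anal., 22 (2007), pp.~335--355.
\bibitem{KKLO} N.~Karmarkar, R.~M.~Karp, G.~S.~Lueker, and A.~M.~Odlyzko, \emph{Probabilistic analysis of optimum partitioning}, J. Appl. Probab., 23 (1986), pp.~626--645.
\bibitem{KW} F.~Krahmer and R.~Ward, \emph{Stable and robust sampling strategies for compressive imaging}, IEEE Trans. Image Process., 23 (2014), pp.~612--622.
\bibitem{KP} J.~Kuske and S.~Petra, \emph{Performance bounds for co-/sparse box constrained signal recovery}, arXiv:1812.10471, 2018.
\bibitem{LW} P.-L.~Loh and M.~J.~Wainwright, \emph{Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima}, J. Mach. Learn. Res., 16 (2015), pp.~559--616.
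\bibitem{NW} D.~Needell and R.~Ward, \emph{Stable image reconstruction using total variation minimization}, SIAM J. Imaging Sci., 6 (2013), pp.~1035--1058; arXiv:1202.6429.
\bibitem{ROF} L.~I.~Rudin, S.~Osher, and E.~Fatemi, \emph{Nonlinear total variation based noise removal algorithms}, Phys. D, 60 (1992), pp.~259--268.
\bibitem{Spencer} J.~Spencer, \emph{Six standard deviations suffice}, Trans. Amer. Math. Soc., 289 (1985), pp.~679--706.
\bibitem{TMR} P.~Turner, R.~Meka, and P.~Rigollet, \emph{Balancing Gaussian vectors in high dimension}, in Proc. 33rd Conference on Learning Theory, 2020.
\end{thebibliography}
\end{document}
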